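\documentclass[12pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\E}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Sharp bounds for global stability of weakly interacting mining and processing industries with lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kirjanen, Malafeyev and Redinskikh gave local stability conditions for a Lotka--Volterra model of two industries whose self-limitation acts with a lag $h$. We determine how far such conditions can be made global when the interaction is weak. Let $\alpha$ and $\beta$ be $h$ times the equilibrium self-limitation rates of the mining and the processing industry. Let $c$ be the decay rate of the latter. Suppose that $\alpha$ and $\beta$ stay below $\pi/2$ and $ch/(\E^{ch}-1)$ by a fixed margin, and that the intrinsic rates multiplied by $h$ are bounded. We prove that the equilibrium attracts all positive solutions if the interaction is below a threshold that is uniform in $\alpha$ and $\beta$. Neither constant can be increased. If $\beta>ch/(\E^{ch}-1)$ and $\alpha$ is small enough, there is a large periodic solution, although the local bound for $\beta$ under weak interaction is $\pi/2$. We also give an explicit sufficient condition for global stability, whose exponential dependence on the intrinsic rates is optimal.
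\end{abstract}

\section{Introduction}

In the model of \cite{KMR}, a mining industry supplies a resource $P$ to a processing industry of size $Q$. Each industry restrains itself according to its state $h$ units of time earlier:
\begin{equation}\label{sys}
\begin{aligned}
P'(t)&=(a-eP(t-h)-bQ(t))P(t),\\
Q'(t)&=(-c+dP(t)-fQ(t-h))Q(t).
\end{aligned}
\end{equation}
This is also the classical predator--prey system with delayed intraspecific competition. All coefficients are positive and $ad>ce$, so there is a positive equilibrium
\[
P^*=\frac{af+bc}{bd+ef},\qquad Q^*=\frac{ad-ce}{bd+ef}.
\]
We use the dimensionless quantities
\begin{gather*}
\alpha=heP^*,\quad \beta=hfQ^*,\quad p=hbQ^*,\quad q=hdP^*,\quad \rho=h\max\{a,c\},\\
c_1=pq,\qquad c_2=\alpha+\beta,\qquad c_3=\alpha\beta .
\end{gather*}
The local stability conditions of \cite{KMR} are inequalities between $c_1,c_2,c_3$. The number $c_1$ measures the strength of the interaction. We write $\E$ for the base of the natural logarithm.

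A solution is called \emph{positive} if its initial function is continuous and nonnegative and $P(0),Q(0)>0$. The equilibrium is \emph{globally stable} if it is asymptotically stable and attracts every positive solution. We ask how far the conditions of \cite{KMR} can be improved from local to global ones.

As $c_1\to0$, the region of local stability tends to the square $0<\alpha,\beta<\pi/2$. Without interaction each industry obeys a delayed logistic equation, for which local and global stability coincide. One might therefore expect the whole square to give global stability for small $c_1$. We show that the best bounds that hold uniformly in $\alpha,\beta$, for small $c_1$ and bounded $\rho$, are instead
\[
\alpha<\frac\pi2,\qquad \beta<\gamma(ch),\qquad\text{where}\quad \gamma(s)=\frac{s}{\E^s-1}<1 .
\]
This is Theorem 2. Above the second bound, if $\alpha$ is small, a large outbreak of $Q$ is followed by a larger one, until the growth is stopped by the self-limitation of the resource. Theorem 1, which is needed in the proof, gives an explicit admissible lag that stays bounded away from zero as $e,f\to0$.

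Global stability of the scalar equation
\begin{equation}\label{wright}
u'(t)=-\lambda(\E^{u(t-1)}-1)
\end{equation}
was proved for $0<\lambda\le3/2$ in \cite{W}. The proof for $0<\lambda\le\pi/2$, which was Wright's conjecture, was completed in \cite{BJ}. Linear planar systems with lag in the diagonal terms are discussed in \cite{M}. Sufficient conditions for global stability of predator--prey systems such as \eqref{sys}, with more general delays, were obtained in \cite{He} by Lyapunov functionals, and in \cite{TZ8}. These are the works closest to ours. One of the criteria of \cite{TZ8} reduces to Wright's bound $3/2$ for a decoupled system. The $3/2$ criteria of \cite{STZ,TZ2} for linear and competitive systems rest on diagonal dominance. For \eqref{sys} this would mean $c_1<c_3$, and we do not assume it. Sharp delay-independent conditions for a system with instantaneous self-limitation are given in \cite{SHM}. A logistic equation with positive feedback that is locally but not globally stable is studied in \cite{GNR}. To our knowledge, optimal constants for the global stability of \eqref{sys} have not been found before.

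We use Volterra's function and his law of averages. The boundedness statement in Lemma 3 is a case of the persistence result of \cite{WM}, and we include a short proof. The periodic solution is found as a fixed point of a return map, as in \cite{J}, with the step-by-step asymptotics customary for relaxation cycles (see \cite{K}). Standard facts on linearized stability and small perturbations can be found in \cite{HL}.

\section{Explicit criterion for global stability}

\textbf{Theorem 1.} The equilibrium $(P^*,Q^*)$ of \eqref{sys} is globally stable if
\begin{equation}\label{explicit}
\bigl(c_1+(1+\rho)c_2\bigr)\E^{\rho}\le\frac1{5000}.
\end{equation}

In all proofs we rescale so that $h=P^*=Q^*=1$. A tilde denotes delay: $\tilde U(t)=U(t-1)$. Put $X=P-1$, $Y=Q-1$, $x=\ln P$, $y=\ln Q$ and $s_\pm=\max\{\pm s,0\}$. The system becomes
\begin{equation}\label{norm}
\begin{aligned}
x'&=a-\alpha\tilde P-pQ=-\alpha\tilde X-pY, &\qquad a&=\alpha+p,\\
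y'&=qP-c-\beta\tilde Q=qX-\beta\tilde Y, & c&=q-\beta .
\end{aligned}
\end{equation}
Any $\alpha,\beta,p>0$ and $q>\beta$ can occur. We need four lemmas. The inequality for $c_1$ in the first is condition I.3.1.2 of \cite{KMR}.

\medskip
\textbf{Lemma 1.} Let $0<\alpha,\beta<\pi/2$ and $0\le c_1<(\pi/2-\alpha)(\pi/2-\beta)$. Then all roots of the characteristic function $(z+\alpha\E^{-z})(z+\beta\E^{-z})+c_1$ have negative real parts.

\begin{proof}
Let $\omega=\sqrt{c_1}$. For a root $z$ there is a unit vector $v\in\mathbb C^2$ with
$zv_1=-\omega v_2-\alpha\E^{-z}v_1$ and $zv_2=\omega v_1-\beta\E^{-z}v_2$. Hence $z=i\theta-\kappa\E^{-z}$, where $\kappa=\alpha|v_1|^2+\beta|v_2|^2>0$, $\theta$ is real and $|\theta|\le2\omega|v_1v_2|$. The hypothesis gives $\kappa+|\theta|<\pi/2$. If $\operatorname{Re}z\ge0$, then $|\operatorname{Im}z|<\pi/2$, and so $\operatorname{Re}z=-\kappa\operatorname{Re}\E^{-z}<0$, a contradiction.
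\end{proof}

\textbf{Lemma 2.} Let $\lambda>0$, and let $U$ be a positive solution of $U'=U(r(t)-\lambda\tilde U)$ on $[0,T)$ with a nonnegative initial function.

(a) If $r\le r_1$, where $r_1>0$, then $U\le\E^{r_1}\max\{U(0),r_1/\lambda\}$. If the assumptions hold on the whole line, then $U\le r_1\E^{r_1}/\lambda$.

(b) If $r\ge r_0>0$ and $\lambda\tilde U\le K$, then $U\ge\E^{-K}\min\{U(0),r_0/\lambda\}$.

\begin{proof}
(a) We have $U'\le r_1U$. For $t\ge1$ this gives $\tilde U\ge\E^{-r_1}U$, so $U'\le U(r_1-\lambda\E^{-r_1}U)$. Now compare with the logistic equation.

(b) Let $\theta=\min\{U(0),r_0/\lambda\}$. On a maximal interval where $U<\theta$, we have $U\ge\theta\E^{-K}$ during the first unit of time, and $U$ increases afterwards.
\end{proof}

The expectation of a stationary random process is denoted by $\av{\cdot}$. It is unchanged by time shifts, and the derivative of a bounded, uniformly Lipschitz stationary process has expectation zero.

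\medskip
\textbf{Lemma 3.} Every positive solution is bounded and bounded away from zero for $t\ge0$. If the equilibrium is asymptotically stable but not globally stable, then there is a stationary process $(P,Q)$ with the following properties. Its paths solve \eqref{norm} on $\mathbb R$ and lie in one compact subset of $(0,\infty)^2$, none of them tends to $(1,1)$, and
\begin{equation}\label{ident}
\av P=\av Q=1,\qquad q\alpha\av{X\tilde X}+p\beta\av{Y\tilde Y}=0 .
\end{equation}

\begin{proof}
Lemma 2(a) bounds first $P$ and then $Q$, so $x'$ and $y'$ are bounded. Let $\theta=\min\{P(0),c/(2q),a/(2\alpha)\}$. On an interval where $P<\theta$ we have $y'\le-c/2$. So $P$ increases there after a time that is bounded independently of the interval. Thus $x$ is bounded. Next,
\[
\bigl(y(t-1)+(q/\alpha)x(t)\bigr)'=-\beta Y(t-2)-(pq/\alpha)Y(t).
\]
On an interval where $Q<\min\{1,Q(0)\}$ this is positive after two units of time. Hence $y$ is bounded too.

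Take a positive solution that does not tend to $(1,1)$. The locally uniform limits of its translates by $t_k\to\infty$ form a compact shift-invariant set of solutions on $\mathbb R$. None of them tends to $(1,1)$, since otherwise the original solution would enter the basin of the equilibrium. By the Krylov--Bogolyubov theorem this set carries an invariant probability measure, which defines the process.

From $\av{x'}=\av{y'}=0$ we get $\av X=\av Y=0$. The derivative of Volterra's function $q(X-x)+p(Y-y)$ is $-q\alpha X\tilde X-p\beta Y\tilde Y$. This gives the last identity.
\end{proof}

We shall contradict \eqref{ident} by bounding the two correlations from below. The estimate must not involve upper bounds for $P$ and $Q$, because those of Lemma 2 blow up as $\alpha,\beta\to0$.

\medskip
\textbf{Lemma 4.} Let $(U,g)$ be a bounded stationary process with $U>0$, $g\ge0$ and $U$ uniformly Lipschitz. Put $\eta=\min\{U-1,3\}$ and $\Psi=(U-4)_+$. Suppose that $k,\mu\ge0$, $108\mu\E^k\le1$, and almost everywhere
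\begin{equation}\label{oneside}
U'\ge-kU-\mu U\tilde\Psi,\qquad \eta'\ge-g-\mu U\tilde\Psi .
\end{equation}
Then $\av{(U-1)(\tilde U-1)}\ge\frac12\av{\eta^2+\Psi}-9\E^k\av{g^2}$.

\begin{proof}
Let $G=\av{U\tilde\Psi}$. Since $U-1=\eta+\Psi$ and $\tilde\eta\ge-1$,
\begin{equation}\label{split}
\av{(U-1)(\tilde U-1)}=\av{\eta\tilde\eta+\Psi\tilde\eta+(U-1)\tilde\Psi}\ge\av{\eta\tilde\eta}+\av{(U-2)\tilde\Psi}.
\end{equation}
For $\zeta=\eta|\eta|$ we have $\frac12(\eta-\tilde\eta)^2\le|\zeta-\tilde\zeta|$ and $\zeta'=2|\eta|\eta'$. Also $\zeta-\tilde\zeta$ has mean zero. Therefore
\begin{equation}\label{first}
\begin{aligned}
\av{\eta^2}-\av{\eta\tilde\eta}&\le2\av{(\tilde\zeta-\zeta)_+}\le4\av{|\eta|(g+\mu U\tilde\Psi)}\\
&\le\tfrac12\av{\eta^2}+8\av{g^2}+12\mu G .
\end{aligned}
\end{equation}
For the last term of \eqref{split} we use
\[
U-2=\max\{U-2,1\}-(3-U)_+\ge\tfrac12+\tfrac16U-(3-U)_+ .
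\]
Let $I=\mu\int_{t-1}^tU\tilde\Psi$. The product $(3-U)_+\tilde\Psi$ vanishes unless $U<3$ and $\tilde U>4$. In that case \eqref{oneside} gives
\[
\tilde\Psi\le\tilde U\le\E^k(3+I),\qquad 3-U=\tilde\eta-\eta-1\le\int_{t-1}^tg-1+I\le\frac14\int_{t-1}^tg^2+I .
\]
Thus $(3-U)_+\tilde\Psi\le\E^k(3(3-U)+3I)\le\E^k(\frac34\int_{t-1}^tg^2+6I)$ in that case, and
\[
\av{(U-2)\tilde\Psi}\ge\tfrac12\av\Psi+\tfrac16G-\tfrac34\E^k\av{g^2}-6\mu\E^kG .
\]
Combine this with \eqref{split} and \eqref{first}. The coefficient of $G$ is at least $\frac16-18\mu\E^k\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
The equilibrium is asymptotically stable by Lemma 1. Suppose that it is not globally stable, and take the process of Lemma 3. Put
\begin{align*}
\xi&=\min\{X,3\},&\Phi&=(P-4)_+,&\hat P&=P\mathbf 1_{\{P<4\}},&A&=\av{\xi^2+\Phi},\\
\eta&=\min\{Y,3\},&\Psi&=(Q-4)_+,&\hat Q&=Q\mathbf 1_{\{Q<4\}},&B&=\av{\eta^2+\Psi},
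\end{align*}
and
\[
g_1=\hat P(pY_-+\alpha|\tilde\xi|),\qquad g_2=\hat Q(qX_-+\beta|\tilde\eta|).
\]
By \eqref{norm}, almost everywhere
\[
P'\le aP,\quad \xi'\le g_1,\quad Q'\ge-(c+4\beta)Q-\beta Q\tilde\Psi,\quad \eta'\ge-g_2-\beta Q\tilde\Psi .
\]
Apply Lemma 4 to $P(-t)$ with $k=a$, $\mu=0$, and to $Q(t)$ with $k=c+4\beta$, $\mu=\beta$. The latter is allowed by \eqref{explicit}. With $S=q\alpha A+p\beta B>0$, identity \eqref{ident} gives
\begin{equation}\label{S}
\tfrac12S\le9\E^{\rho+4\beta}\bigl(q\alpha\av{g_1^2}+p\beta\av{g_2^2}\bigr).
\end{equation}

To estimate the right side we use $\av{(\xi\eta)'}=0$, that is,
\[
p\av{\hat PY\eta}+\alpha\av{\hat P\tilde X\eta}=q\av{\hat QX\xi}-\beta\av{\hat Q\tilde Y\xi}.
\]
Let $N=\av{\hat PY\eta}$, so that $N\ge\av{\hat P\eta^2}\ge\av{\hat PY_-^2}$. Since $\hat P,\hat Q\le4$ and $|\xi|,|\eta|\le3$,
\begin{gather*}
\av{\hat QX\xi}\le12A,\qquad \av{\hat Q|\tilde Y\xi|}\le4\sqrt{AB}+12B,\\
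\alpha\av{\hat P|\tilde X\eta|}\le\alpha\av{\hat P|\tilde\xi\eta|}+12\alpha A\le\frac p2N+\Bigl(\frac{2\alpha^2}p+12\alpha\Bigr)A .
\end{gather*}
Hence $p^2N\le(24c_1+4\alpha^2+24\alpha p)A+p\beta(8\sqrt{AB}+24B)$, and
\[
\av{g_1^2}\le8p^2N+32\alpha^2A\le(192c_1+64\alpha^2+192\alpha p)A+p\beta(64\sqrt{AB}+192B).
\]
The same argument bounds $\av{g_2^2}$, with $(p,\alpha,A)$ and $(q,\beta,B)$ interchanged. Now use $pq\alpha\beta\sqrt{AB}\le\frac14(c_1+\alpha\beta)S$ and $\max\{p,q\}\le\rho+c_2$. Since $c_2\le1/2$, we obtain
\begin{align*}
q\alpha\av{g_1^2}+p\beta\av{g_2^2}&\le\bigl(224c_1+64c_2^2+192c_2\max\{p,q\}\bigr)S\\
&\le224\bigl(c_1+(1+\rho)c_2\bigr)S .
\end{align*}
Then \eqref{S} and \eqref{explicit} give $\frac12\le2016\,\E^{4\beta}/5000<0.41$, a contradiction.
\end{proof}

\section{Sharp criterion for two weakly interacting industries}

\textbf{Theorem 2.} The following assertions hold for system \eqref{sys}.

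\medskip
Assertion A:

For every $R>0$ and $\delta\in(0,1)$ there is $\varepsilon=\varepsilon(R,\delta)>0$ such that the equilibrium is globally stable whenever I.1 and one of I.2.1, I.2.2 hold:

I.1. $\rho\le R$, \ $c_1\le\varepsilon$ \ and \ $\alpha\le\dfrac\pi2-\delta$;

I.2.1. $\beta\le\dfrac{ch}{\E^{ch}-1}-\delta$;

I.2.2. $\beta\le\dfrac\pi2-\delta$ \ and \ $\alpha\ge\delta p$.

\medskip
Assertion B:

Fix any positive values of $ah$, $ch$ and $\beta$ such that

II.1. $\beta>\dfrac{ch}{\E^{ch}-1}$.

\noindent Then for all sufficiently small $\alpha>0$ the system has a nonconstant positive periodic solution. It satisfies $\max Q\ge kQ^*/\alpha$, where $k>0$ does not depend on $\alpha$.

\medskip
In Assertion B we have $c_1<ah(ch+\beta)$, and $ah$ may be as small as we wish. So the constant in I.2.1 cannot be increased at any value of $ch$, and the restriction $\alpha\ge\delta p$ cannot be removed from I.2.2. The constants $\pi/2$ cannot be increased either. Indeed, $z+\lambda\E^{-z}$ has a root in the right half-plane for $\lambda>\pi/2$. By Rouch\'e's theorem, for fixed $\alpha,\beta$ with $\max\{\alpha,\beta\}>\pi/2$ the equilibrium is unstable when $c_1$ is small.

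We use the theorem of \cite{BJ} in this form: \emph{for $0<\lambda<\pi/2$ every solution of \eqref{wright} tends to zero.} For these $\lambda$ the linear equation $u'=-\lambda\tilde u$ is exponentially stable. It follows that a solution of \eqref{wright} that is bounded on $\mathbb R$ vanishes identically. Indeed, its limit set at $-\infty$ contains zero, and zero is stable.

The next lemma covers the situation in which one industry changes slowly. It will be applied with either industry in that role.

\medskip
\textbf{Lemma 5.} Let $U_n=\E^{u_n}$ and $W_n=\E^{w_n}$ satisfy on $\mathbb R$
\[
u_n'=\sigma_n(W_n-1)-\lambda_n(\tilde U_n-1),\qquad w_n'=\tau_n(U_n-1)-\mu_n(\tilde W_n-1),
\]
where $\sigma_n\tau_n<0$, $\sigma_n\to\sigma$, $\tau_n\to\tau$, $\lambda_n\to\lambda\in(0,\pi/2)$ and $0<\mu_n\to0$. Suppose that, locally uniformly, $U_n\to U$ and $W_n$ tends to a constant $W\ge0$. Suppose also that either

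(a) $\tau=0$, $U>0$ and $\lambda+\sigma(W-1)>0$, or

(b) $\sigma=0$ and $U\equiv1$.

\noindent Then for all large $n$ we have $(U_n(t),W_n(t))\to(1,1)$ as $t\to\infty$.

\begin{proof}
Here $n$ is large and $K$ denotes constants independent of $n$. Let $J_0$ be the segment with ends $W$ and $1$. Choose a closed neighbourhood $J$ of $J_0$ in $\mathbb R$ on which the functions $s\mapsto\lambda_n+\sigma_n(s-1)$ lie between two positive constants. Let $T_n\le\infty$ be the first positive time at which $W_n$ leaves $J$. Then $T_n\to\infty$.

By Lemma 2, $|u_n|\le K$ on $[-1,T_n)$. In case (b) we even have $u_n\to0$ uniformly on this interval. Indeed, $u_n$ then solves \eqref{wright} with a forcing term, both the forcing and the initial function tend uniformly to zero, and the zero solution is exponentially stable. So in both cases $\tau_nu_n\to0$ and $w_n'\to0$ uniformly on $[0,T_n)$.

Put $z_n(t)=w_n(t-1)+\tau_nu_n(t)/\lambda_n$ and $\nu_n=-\sigma_n\tau_n/\lambda_n>0$. Then
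\[
z_n'(t)=-\mu_n(W_n(t-2)-1)-\nu_n(W_n(t)-1).
\]
Both $|z_n(t)-w_n(t)|$ and $|z_n(t)-w_n(t-2)|$ are at most
\[
\Delta_n(t)=\max_{[t-2,t]}|w_n'|+|\tau_nu_n(t)|/\lambda_n ,
\]
which tends to zero uniformly on $[2,T_n)$ as $n\to\infty$. Since $W_n\le K$, on this interval
\begin{equation}\label{slow}
z_n'=-(\mu_n+\nu_n)(\E^{z_n}-1+r_n),\qquad |r_n|\le K\Delta_n .
\end{equation}
Thus $\E^{z_n}$ moves towards $1$ whenever $|\E^{z_n}-1|>|r_n|$. Also $\E^{z_n(2)}\to W$. So $\E^{z_n}$, and with it $W_n$, stays within distance $o(1)$ of $J_0$. Consequently $T_n=\infty$.

Let $\bar u_n,\bar w_n,\bar\Delta_n$ be the upper limits of $|u_n|,|w_n|,\Delta_n$ as $t\to\infty$. By \eqref{slow}, $\limsup_{t\to\infty}|\E^{z_n}-1|\le K\bar\Delta_n$. Hence $\bar w_n\le K\bar\Delta_n\to0$, and the equation for $w_n$ gives
\begin{equation}\label{gain}
\bar w_n\le K(|\tau_n|\bar u_n+\mu_n\bar w_n).
\end{equation}
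Choose $t_n\ge n$ so that $|u_n(t_n)|\ge\bar u_n-1/n$ and $|w_n|\le\bar w_n+1/n$ on $[t_n-n,\infty)$. The translates $u_n(t_n+\cdot)$ are precompact for locally uniform convergence. Each limit is a bounded solution of \eqref{wright} on $\mathbb R$, and so is zero. Therefore $\bar u_n\to0$.

Finally, write
\[
u_n'+\lambda\tilde u_n=\sigma_n(\E^{w_n}-1)+(\lambda-\lambda_n)\tilde u_n-\lambda_n(\E^{\tilde u_n}-1-\tilde u_n).
\]
The fundamental solution of the left side is integrable. So $\bar u_n\le K|\sigma_n|\bar w_n+o(1)\bar u_n$, and thus $\bar u_n\le K|\sigma_n|\bar w_n$. Now \eqref{gain} gives $\bar w_n\le K(|\sigma_n\tau_n|+\mu_n)\bar w_n$. The factor tends to zero, so $\bar w_n=\bar u_n=0$.
\end{proof}

\textbf{Proof of Assertion A.} Suppose that it fails for some $R$ and $\delta$. Then there is a sequence of systems \eqref{norm} with $p_nq_n\to0$ that satisfy the other hypotheses and are not globally stable. We may assume that
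\[
(\alpha_n,\beta_n,p_n,q_n)\to(\alpha_0,\beta_0,p_0,q_0).
\]
Here $\alpha_0,\beta_0<\pi/2$, $q_0\ge\beta_0$ and $p_0q_0=0$. By Lemma 1 the equilibria are asymptotically stable for large $n$. Let $(P_n,Q_n)$ be the processes of Lemma 3.

Their laws are tight in $C(\mathbb R,\mathbb R^2)$ with locally uniform convergence. Indeed, for each $T$ the variable
\[
P_n(0)+Q_n(0)+\int_{-T-2}^{T+2}(P_n+Q_n)
\]
has a mean independent of $n$, by \eqref{ident}. A bound on this variable bounds the $L^1$ norms of $x_n',y_n'$ on $[-T-1,T+1]$. It therefore bounds $P_n,Q_n$ there, and $P_n',Q_n'$ on $[-T,T]$, uniformly in $n$.

By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and assume that almost surely $(P_n,Q_n)\to(P,Q)$ locally uniformly. The limit is a stationary nonnegative solution of the limit system. On each path, each component is either identically zero or everywhere positive. It suffices to show that, with positive probability, some $(P_n,Q_n)$ tends to $(1,1)$, because this contradicts Lemma 3. We use two observations.

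(i) Suppose that a component $U$ of the limit satisfies $U'=U(r-\lambda\tilde U)$, where $\lambda>0$ and $r$ is constant on each path. Then almost surely $U>0$ implies $r>0$, since a stationary process almost surely has no strictly decreasing path. If $r=\lambda<\pi/2$, then positive paths tend to $1$. By stationarity, in this case $U\equiv0$ or $U\equiv1$ almost surely.

(ii) If $p_n/\alpha_n$ is bounded along a subsequence, then so is $\sup P_n$, by Lemma 2(a). Hence $\av P=1$. If also $\beta_0>0$, the same lemma bounds $\sup Q_n$ along this subsequence, and $\av Q=1$.

\smallskip
\emph{Case 1: $\alpha_0=\beta_0=0$.} For large $n$ the systems are globally stable by Theorem 1, a contradiction.

\smallskip
\emph{Case 2: $\alpha_0>0$, $\beta_0>0$.} Then $p_0=0$. Observations (i) and (ii) give first $P\equiv1$ and then $Q\equiv1$. The linearization of the limit system is exponentially stable by Lemma 1. Hence one neighbourhood of $(1,1)$ in $C([-1,0],\mathbb R^2)$ is attracted to $(1,1)$ for all nearby coefficients. The initial segment of $(P_n,Q_n)$ lies in this neighbourhood for large $n$.

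\smallskip
\emph{Case 3: $\alpha_0>0$, $\beta_0=0$.} By (ii), $\av P=1$. We use Lemma 5 with $U_n=P_n$, $W_n=Q_n$, $\sigma_n=-p_n$, $\tau_n=q_n$. If $p_0=0$, then $P\equiv1$ by (i). So $Q$ is constant on each path, and (b) applies. If $p_0>0$, then $q_0=0$, and again $Q$ is constant on each path. By (i), with positive probability $P>0$ and $\alpha_0-p_0(Q-1)>0$. On these paths (a) applies.

\smallskip
\emph{Case 4: $\alpha_0=0$, $\beta_0>0$.} Then $p_0=0$, $a_n\to0$, and $P$ is constant on each path. If $Q>0$ with positive probability, we conclude by (i) and Lemma 5(a), with $U_n=Q_n$, $W_n=P_n$, $\sigma_n=q_n$, $\tau_n=-p_n$.

It remains to exclude the possibility that $Q\equiv0$ almost surely. In that event (ii) shows that $\alpha_n<\delta p_n$ for large $n$. So I.2.1 holds, and $\beta/\gamma(c)\le1-\delta$ for the $n$th system. We omit the index $n$ on the coefficients. Integrating $Q_n'\ge-cQ_n-\beta Q_n\tilde Q_n$ over one lag gives
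\[
\tilde Q_n(t)\le\E^cQ_n(t)+\beta\int_0^1\E^{cs}(Q_n\tilde Q_n)(t-1+s)\,ds .
\]
Let $L=2/\delta$. We use this inequality when $Q_n(t)\le L$, and $\tilde Q_n\le Q_n\tilde Q_n/L$ otherwise. Since $\int_0^1\E^{cs}ds=1/\gamma(c)$, we get
\[
1=\av{\tilde Q_n}\le\E^c\av{\min\{Q_n,L\}}+\Bigl(\frac\beta{\gamma(c)}+\frac1L\Bigr)\av{Q_n\tilde Q_n}.
\]
The first term on the right tends to zero. Hence
\[
\liminf_{n\to\infty}\av{Q_n\tilde Q_n}\ge(1-\delta/2)^{-1}>1 .
\]
On the other hand, $\tilde P_n\ge\E^{-a}P_n$, so $\av{P_n\tilde P_n}\ge\E^{-a}\av{P_n^2}\ge\E^{-a}$. By \eqref{ident},
\[
\av{Q_n\tilde Q_n}-1=\frac{q\alpha}{p\beta}\bigl(1-\av{P_n\tilde P_n}\bigr)\le\frac{q\delta}\beta(1-\E^{-a})\longrightarrow0 .
\]
This contradiction proves Assertion A. \hfill$\blacksquare$

\medskip
\textbf{Proof of Assertion B.} Now $a,c,\beta$ and $q=c+\beta$ are fixed, $\alpha\to0$ and $p=a-\alpha$. Condition II.1 is equivalent to
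\[
\Lambda:=\frac{(c+\beta)(1-\E^{-c})}c>1 .
\]
Choose $\theta\in(0,1)$ with $(1-\theta)\Lambda>1$, and put
\[
M=a\E^a,\qquad m_0=\theta a/2,\qquad m=m_0\E^{-M}.
\]
With $u=\alpha P$ the system reads
\begin{equation}\label{scaled}
u'=u(a-\tilde u-pQ),\qquad Q'=Q(qu/\alpha-c-\beta\tilde Q).
\end{equation}
Let $\Sigma$ be the set of continuous initial functions on $[-1,0]$ such that
\[
0\le u\le M,\qquad u_0:=u(0)\ge m,\qquad 0\le Q\le\alpha,\qquad Q(0)=\alpha .
\]
It is nonempty, closed, bounded and convex. We show that solutions starting in $\Sigma$ return to $\Sigma$. All estimates below are uniform on $\Sigma$, and $k$ denotes positive constants independent of $\alpha$.

\smallskip
\emph{Step 1: the outbreak, $0\le t\le1$.} Put $v=\alpha pQ/q$ and $N=u+v$. Since $\tilde u\le M$ and $\tilde Q\le\alpha$,
\[
N'=u(a-\tilde u)-(c+\beta\tilde Q)v,\qquad \bigl(\ln(v/u)\bigr)'=qN/\alpha+O(1).
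\]
We have $N(0)=u_0+o(1)$ and $N'=O(N)$, so $N$ stays between two positive constants. Also $\ln(v/u)=O(|\ln\alpha|)$ at $t=0$. Hence $u\le\E^{-kt/\alpha}$ on $[\sqrt\alpha,1]$. On this interval $N'=-cN+o(1)$, and therefore
\begin{equation}\label{spike}
v(t)=u_0\E^{-ct}+o(1),\qquad \sqrt\alpha\le t\le1 .
\end{equation}

\emph{Step 2: the collapse, $1\le t\le3$.} Here $u\le\E^{2a}u(1)\le\E^{2a-k/\alpha}$, so $qu/\alpha<c$. Thus $Q$ decreases from $Q(1)=O(1/\alpha)$. By \eqref{spike}, $(\ln Q)'\le-\beta\tilde Q\le-k/\alpha$ on $[1+\sqrt\alpha,2]$. Consequently $Q<\alpha$ on $[1+2\sqrt\alpha,3]$. Together with Step 1 this shows that both $\alpha\int_0^2Q$ and $\alpha\int_0^3Q$ equal $\Lambda u_0/a+o(1)$. Integrating $(\ln u)'$ over $[0,3]$ and $(\ln Q)'$ over $[1,3]$, we find
\begin{equation}\label{depth}
\alpha\ln u(3)=-\Lambda u_0+o(1),\qquad \alpha\ln Q(3)=-\beta\Lambda u_0/a+o(1).
\end{equation}

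\emph{Step 3: the recovery.} By Lemma 2(a), applied from time $1$, we have $u\le M$ for all $t\ge1$. Let $T\le\infty$ be the first time after $3$ at which $Q=\alpha$. Let $t_1\le\infty$ be the first time after $3$ at which $u=m_0$. On $[3,T)$ we have $pQ\le\theta a/2$ and $\tilde Q\le\alpha$. So for $3\le t<\min\{t_1,T\}$,
\begin{equation}\label{grow}
\tilde u+pQ\le\theta a,\qquad u'\ge(1-\theta)au .
\end{equation}
In particular $\min\{t_1,T\}<\infty$. We claim that $T<\infty$ and $u(T)\ge m$.

If $t_1<T$, apply Lemma 2(b) from time $t_1$, with $r_0=a/2$, $\lambda=1$ and $K=M$. It gives $u\ge m$ on $[t_1,T)$. There $(\ln Q)'\ge qm/\alpha-c-\beta\alpha>0$, and the claim follows.

If $T\le t_1$, consider
\[
H=qu-\alpha c\ln u-\alpha a\ln Q .
\]
By \eqref{depth}, $H(3)=(c+\beta)\Lambda u_0+o(1)=q\Lambda u_0+o(1)$. By \eqref{scaled} and \eqref{grow}, on $[3,T]$,
\[
H'=-(qu-\alpha c)(\tilde u+pQ)+\alpha a\beta\tilde Q\ge-q\theta au\ge-\frac{q\theta}{1-\theta}u' .
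\]
Since $Q'(T)\ge0$, we have $u(T)\ge\alpha c/q$. Hence $H(T)=qu(T)+o(1)$. Integration gives
\[
u(T)\ge(1-\theta)\Lambda u_0-o(1)\ge m
\]
for small $\alpha$. This proves the claim.

\smallskip
\emph{Step 4: the fixed point.} Fix a small $\alpha$. The segment of the solution on $[T-1,T]$ belongs to $\Sigma$, so we have a return map $\Sigma\to\Sigma$. It is continuous, because $Q<\alpha$ on $[3,T)$ and $u(T)\ge m$ gives $Q'(T)>0$. On $[T-1,T]$ we have $u,\tilde u\le M$, $Q\le\alpha$ and $\tilde Q=O(1/\alpha)$. So the image of the map is uniformly Lipschitz, and hence relatively compact. Schauder's theorem gives a fixed point, that is, a positive periodic solution. By \eqref{spike} it satisfies $Q(1)\ge k/\alpha$, while $Q(0)=\alpha$. \hfill$\blacksquare$

\section{Conclusions}

1. For weak interaction and bounded $\rho$, the two industries have the same local bound on the lag but different uniform global bounds. The mining industry keeps Wright's constant: $heP^*<\pi/2$. For the processing industry the optimal bound is $hfQ^*<\gamma(ch)$, that is,
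\[
h<\frac1c\ln\Bigl(1+\frac c{fQ^*}\Bigr).
\]
Both bounds are understood with a fixed margin, as in Theorem 2. The constant $\pi/2$ is recovered for the processing industry if $eP^*/(bQ^*)$ is bounded below.

2. The local conditions of \cite{KMR} do not ensure that the balance is restored after a large disturbance. For example, the equilibrium $(1,1)$ of
\[
P'=P\bigl(\tfrac14-\alpha P(t-1)-(\tfrac14-\alpha)Q\bigr),\qquad Q'=Q\bigl(-1+2P-Q(t-1)\bigr)
\]
is asymptotically stable for $0<\alpha<1/4$ by Lemma 1. For small $\alpha$ it coexists with a large periodic solution, since $\gamma(1)<1$.

3. Theorem 1 is optimal up to a factor of order $\rho^2$ for large $\rho$. Take $ch=\rho$, $ah=\E^{-\rho}$, $\beta=2\gamma(\rho)$ and $\alpha$ small. Assertion B gives a periodic solution, while the left side of \eqref{explicit} is $O(\rho^2)$. So $\E^\rho$ cannot be replaced by $\E^{\theta\rho}$ with $\theta<1$, whatever positive constant stands on the right. In these examples $c_1,c_2,c_3\to0$. Hence smallness of the three coefficients of the quasi-polynomial of \cite{KMR} is never by itself sufficient for global stability.

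4. We have not optimized the constant $1/5000$. The number $\varepsilon(R,\delta)$ comes from a compactness argument and is not explicit. The borderline case $\beta=\gamma(ch)$ and the exact region of global stability for strong interaction are not determined here.

\end{document}
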